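\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Pzero}{\mathbb P_0}
\newcommand{\Pone}{\mathbb P_1}
\newcommand{\Ezero}{\mathbb E_0}
\newcommand{\Eone}{\mathbb E_1}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Near-Critical Alpha Capacity:}\\[0.3em]
\Large\textsc{A Short Proof by Brownian Scaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test with barely enough time to meet its error targets can still expect to
finish well before its deadline. For two simple hypotheses about a Brownian
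drift, with fixed size $\alpha$ and power $1-\beta>\alpha$, Bonacorsi proved
that a deterministic horizon exceeding the minimum by $\varepsilon$ leaves an
optimal expected residual time asymptotic to
$\mathcal K_{\alpha,\beta}/\log(1/\varepsilon)$. We give a short proof of the
full theorem. One conditional second-moment identity yields both the upper
bound over randomized rules and the matching lower bound for the
conditional-error crossing rule. The bounds are explicit at every horizon above
the critical one, so no convergence of random variables is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A short-lived trading signal is worth only what remains of it once it has been
validated. Bonacorsi \cite{bonacorsi} measures this remainder by
\emph{Certified Alpha Capacity}, the largest expected information time left at
deployment by a rule of prescribed size and power. In the Brownian experiment
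with a deterministic horizon, the capacity vanishes at the shortest feasible
horizon $A_*$. The main theorem of that paper states that at $A_*+\varepsilon$
it is asymptotic to an explicit constant divided by $\log(1/\varepsilon)$.

The saving from early stopping is a classical subject, both for group-sequential
designs \cite{ealesjennison} and for tests without a deadline \cite{doerks}.
The rule relevant here is the stochastic curtailment of Lan, Simon and Halperin
\cite{lan}, which stops when a terminal test has become sufficiently likely to
reject under the null. Recent work develops it as a method of anytime-valid
inference \cite{koning,holmes}. Holmes and Walker \cite{holmes} report
substantial savings from a slightly longer horizon, whereas the Gaussian test of
maximal power cannot reject early at all \cite{clerico}. The sharp law between
these two situations is \cite[Theorem~3.2]{bonacorsi}, and the only earlier
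proof known to us is in Appendix~E of that paper.

We prove the law (Theorem~\ref{thm:main}) from one observation. Measure the
evidence by a margin $X$ that is a Brownian motion under the alternative.
Stopping with time $u$ left and margin $R\sqrt u$ fixes the conditional second
moments of the positive and negative parts of the terminal margin: they are
$u\mu(R)$ and $u\mu(-R)$, where $\mu(R)\sim R^2$ as $R\to\infty$. The second
moment of the positive part is a known number that no rule can change. The
error constraints make the negative part small on deployment, which forces $R$
to be at least about $\sqrt{2\log(1/\varepsilon)}$. The capacity is the known
number divided by the square of this threshold.

The crossing rule and the use of a Neyman--Pearson deficit are taken from
\cite{bonacorsi}. Reading moments of square-root passage times from a
self-similar martingale is a method that goes back to Shepp \cite{shepp} and
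Novikov \cite{novikov}. Our contribution is to let this one device replace the
asymptotic analysis on both sides of the theorem. It also gives finite-horizon
bounds and a rate of convergence (Section~\ref{sec:capacity}), and it extends to
all residual moments (Appendix~\ref{app:moments}). Beyond elementary
probability, we use only the strong Markov property of Brownian motion and the
asymptotics of the normal tail.

\section{Model}\label{sec:model}

\subsection{Brownian experiment and feasible rules}

Fix a deterministic horizon $A>0$, a filtration
$(\mathcal G_t)_{0\le t\le A}$ and two laws $\Pzero,\Pone$. The log likelihood
ratio $Z$ is continuous and adapted, with $d\Pone/d\Pzero=e^{Z_A}$ on
$\mathcal G_A$. The process $Z_t-t/2$ is a standard $(\mathcal G_t)$-Brownian
motion under $\Pone$, and $Z_t+t/2$ is one under $\Pzero$. The filtration may
carry independent auxiliary randomness, so randomized stopping times are
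included.

Throughout, $0<\alpha<1-\beta<1$ are fixed. A \emph{rule} is a stopping time
$S\le A$ together with a $\mathcal G_S$-measurable deployment probability
$\delta\in[0,1]$. It is \emph{binary} if $\delta\in\{0,1\}$, and
\emph{feasible} if
\[
\Ezero\delta\le\alpha,\qquad \Eone\delta\ge1-\beta .
\]
Its \emph{value} is $\Eone[(A-S)\delta]$. The capacity $c_{\alpha,\beta}(A)$ is
the supremum of the values of feasible binary rules.

Let $G$ be a standard normal variable, with density $\varphi$, distribution
function $\Phi=1-\bar\Phi$ and quantiles $z_p=\Phi^{-1}(p)$. Write
$x_\pm=\max(\pm x,0)$ and
\[
z:=z_{1-\beta},\qquad A_*:=(z_{1-\alpha}+z)^2,\qquad
\mu(y):=\mathbb E[(y+G)_+^2]=(1+y^2)\Phi(y)+y\varphi(y).
\]
The function $\mu$ is positive and increasing on $\mathbb R$. Jensen's
inequality and $x_+^2\le x^2$ give
\begin{equation}\label{eq:mu}
y^2\le\mu(y)\le y^2+1,\qquad y\ge0 .
\end{equation}

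\subsection{Likelihood margin and size slack}

Define the margin and the terminal rejection event by
\[
X_t:=Z_t-t/2+z\sqrt A,\qquad N:=\{X_A>0\}.
\]
The margin is a Brownian motion started at $z\sqrt A$, with drift $0$ under
$\Pone$ and drift $-1$ under $\Pzero$. Hence
\begin{equation}\label{eq:terminal}
\Pone(N)=1-\beta,\qquad \Pzero(N)=\bar\Phi(\sqrt A-z),\qquad
e^{-X_A}\,d\Pone=\lambda\,d\Pzero,
\end{equation}
where $\lambda:=e^{A/2-z\sqrt A}$. The \emph{slack}
$\Delta:=\alpha-\Pzero(N)$ is a smooth function of $A$ with positive
derivative. It vanishes at $A_*$, since $z_{1-\alpha}+z>0$.

For $A>A_*$ we have $0<\Delta<\alpha$, and we define $k\in\mathbb R$ by
\begin{equation}\label{eq:k}
\bar\Phi(k)=\Delta/\alpha,\qquad\text{equivalently}\qquad
\Phi(k)=\Pzero(N)/\alpha .
\end{equation}
The \emph{conditional-error crossing rule} is the binary rule
\begin{equation}\label{eq:rule}
S=\inf\bigl\{t\in[0,A):X_t\ge k\sqrt{A-t}+(A-t)\bigr\}\wedge A,
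\qquad \delta=\one_{\{S<A\}} .
\end{equation}
It deploys when $\Pzero(N\mid\mathcal G_t)$ first reaches $\Pzero(N)/\alpha$,
so it is exactly the rule of \cite[Appendix~E.3]{bonacorsi}.

\section{Near-critical capacity}\label{sec:capacity}

The following is \cite[Theorem~3.2]{bonacorsi}, with an error term added.

\begin{theorem}[Sharp near-critical capacity]\label{thm:main}
In the experiment of Section~\ref{sec:model}, with $0<\alpha<1-\beta<1$, one
has $c_{\alpha,\beta}(A_*)=0$. As $\varepsilon\downarrow0$, with
$L:=\log(1/\varepsilon)$,
\[
c_{\alpha,\beta}(A_*+\varepsilon)
=\frac{\mathcal K_{\alpha,\beta}}{L}\bigl(1+O(L^{-1/2})\bigr),
\qquad
\mathcal K_{\alpha,\beta}
:=\frac{A_*}{2}\bigl[(1+z^2)(1-\beta)+z\varphi(z)\bigr].
\]
The same statements hold for the supremum over all feasible randomized rules,
and the value of the crossing rule \eqref{eq:rule} has the same asymptotics. In
particular, $c_{\alpha,\beta}(A_*+\varepsilon)/\varepsilon\to\infty$.
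\end{theorem}

Note that $2\mathcal K_{\alpha,\beta}=A_*\mu(z)$. The proof consists of one
identity and two applications of it at a fixed horizon.

\subsection{Conditional scaling identity}

For a stopping time $S\le A$, put $u:=A-S$ and $R:=X_S/\sqrt u$, with $R:=0$ on
$\{u=0\}$.

\begin{lemma}[Scaling identity]\label{lem:scaling}
For every stopping time $S\le A$ and either choice of sign,
\begin{equation}\label{eq:scaling}
u\,\mu(\pm R)=\one_{\{u>0\}}\,
\Eone\bigl[(X_A)_\pm^2\bigm|\mathcal G_S\bigr].
\end{equation}
In particular, $\Eone[(X_A)_+^2]=A\mu(z)$.
\end{lemma}

\begin{proof}
By the strong Markov property, the $\Pone$-law of $X_A$ given $\mathcal G_S$ is
normal with mean $X_S$ and variance $u$. On $\{u>0\}$ this is the law of
$\sqrt u\,(R+G)$ with $u$ and $R$ held fixed. Since $G$ is symmetric,
\eqref{eq:scaling} follows. For the last claim take $S=0$.
\end{proof}

\subsection{Upper bound over randomized rules}

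\begin{proposition}[Finite-horizon upper bound]\label{prop:upper}
For $A\ge A_*$, every feasible rule and every $h\in\mathbb R$,
\[
\Eone[u\delta]\le\frac{A\mu(z)}{\mu(h)}+\frac{2\lambda\Delta}{\mu(-h)} .
\]
\end{proposition}

\begin{proof}
Pointwise, $\tfrac12\delta\,(X_A)_-^2\le(\delta-\one_N)(e^{-X_A}-1)$. On $N$
the left side is zero and both factors on the right are nonpositive; off $N$,
use $x^2/2\le e^x-1$ for $x\ge0$. By \eqref{eq:terminal} and feasibility,
\begin{equation}\label{eq:deficit}
\tfrac12\Eone[\delta\,(X_A)_-^2]
\le\lambda\bigl(\Ezero\delta-\Pzero(N)\bigr)
-\bigl(\Eone\delta-\Pone(N)\bigr)
\le\lambda\Delta .
\end{equation}
Either $R\ge h$ or $-R\ge-h$. Since $\mu$ is positive and increasing,
\[
u\delta\le\frac{u\,\mu(R)}{\mu(h)}+\frac{\delta\,u\,\mu(-R)}{\mu(-h)} .
\]
By Lemma~\ref{lem:scaling}, the two numerators have $\Pone$-expectations at
most $A\mu(z)$ and $\Eone[\delta\,(X_A)_-^2]$, respectively. Now apply
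\eqref{eq:deficit}.
\end{proof}

\subsection{Value of the crossing rule}

\begin{proposition}[Finite-horizon lower bound]\label{prop:lower}
For $A>A_*$, the rule \eqref{eq:rule} is feasible and
\[
\Eone[u\delta]\ge\frac{A\mu(z)}{\mu(k+\sqrt A)} .
\]
\end{proposition}

\begin{proof}
Since $\Phi(z-\sqrt A)=\Pzero(N)<\Phi(k)$, the margin starts strictly below the
boundary in \eqref{eq:rule}. That boundary tends to $0$ as $t\uparrow A$, so
path continuity gives
\begin{equation}\label{eq:boundary}
R=k+\sqrt u\quad\text{on }\{u>0\},\qquad X_A\le0\quad\text{on }\{u=0\}.
\end{equation}
Thus $N\subseteq\{u>0\}=\{\delta=1\}$, and the power is at least $1-\beta$.
Under $\Pzero$, given $\mathcal G_S$ and on $\{u>0\}$, the variable $X_A$ is
normal with mean $X_S-u=k\sqrt u$ and variance $u$. Therefore
$\Pzero(N)=\Phi(k)\,\Ezero\delta$, and $\Ezero\delta=\alpha$ by \eqref{eq:k}.
Finally, Lemma~\ref{lem:scaling} and \eqref{eq:boundary} give
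\[
A\mu(z)=\Eone[(X_A)_+^2\one_{\{u>0\}}]=\Eone[u\,\mu(k+\sqrt u)]
\le\mu(k+\sqrt A)\,\Eone[u\delta].\qedhere
\]
\end{proof}

\subsection{Matching the two bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At $A=A_*$ the rule $(A,\one_N)$ is feasible and $\Delta=0$. Letting
$h\to\infty$ in Proposition~\ref{prop:upper} shows that every feasible rule has
value zero.

For $A>A_*$ take $h=k-2$. Because
$\varphi(x-1)=e^{x-1/2}\varphi(x)\ge e^{k-1/2}\varphi(x)$ for $x\ge k$,
\begin{equation}\label{eq:tail}
\mu(2-k)\ge\mathbb P(G\ge k-1)\ge e^{k-1/2}\,\bar\Phi(k)
=e^{k-1/2}\Delta/\alpha .
\end{equation}
The two propositions now yield
\begin{equation}\label{eq:sandwich}
\frac{A\mu(z)}{\mu(k+\sqrt A)}
\;\le\;c_{\alpha,\beta}(A)\;\le\;
\frac{A\mu(z)}{\mu(k-2)}+2\alpha\lambda e^{1/2-k}.
\end{equation}
The value of the crossing rule and the supremum over randomized rules lie
between the same bounds.

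Let $A=A_*+\varepsilon$ with $\varepsilon\downarrow0$. Then $\lambda$ stays
bounded and $\Delta/\varepsilon$ has a finite positive limit. From \eqref{eq:k}
and $\bar\Phi(k)\sim\varphi(k)/k$ we get $k^2=2L+O(\log L)$. By \eqref{eq:mu},
both ends of \eqref{eq:sandwich} equal
\[
\frac{A\mu(z)}{k^2}\bigl(1+O(1/k)\bigr)
=\frac{A_*\mu(z)}{2L}\bigl(1+O(L^{-1/2})\bigr).
\]
The last claim of the theorem follows because $\varepsilon L\to0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The upper bound in \cite[Appendix~E]{bonacorsi} also starts from a
Neyman--Pearson deficit and sorts stopping states by their standardized margin.
It then estimates a conditional penalty uniformly in time and space, with an
auxiliary parameter $\eta$, and bounds the residual time by the squared
\emph{stopped} margin. That quantity depends on the rule. A preliminary
$O(1/L)$ bound is therefore proved and fed back into a moment comparison between
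the stopped and terminal likelihoods, after which $\varepsilon$ and $\eta$ are
sent to zero in turn. Identity \eqref{eq:scaling} expresses the residual time
directly through the \emph{terminal} margin, whose law is the same for every
rule. The uniform penalty estimate, the moment comparison and the double limit
are then unnecessary.

For attainment, the original proof couples the experiments across horizons,
constructs a dominating random variable, and identifies the almost-sure limit of
the rescaled residual time by cases. The last display in the proof of
Proposition~\ref{prop:lower} replaces these three steps. The almost-sure limit is
additional information, outside the statement of the theorem, which our argument
neither uses nor recovers.

The scope of the result is that of the original theorem: simple hypotheses, a
deterministic horizon and continuous monitoring. Continuity enters through
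\eqref{eq:boundary}, where it excludes overshoot. We make no claim that the
error term $O(L^{-1/2})$ is optimal.

\section{Conclusion}\label{sec:conclusion}

The near-critical capacity is asymptotically a ratio of two Gaussian
quantities. The numerator $A\mu(z)$ is the mean squared positive margin of the
terminal test. The denominator $k^2$ is the squared number of standard
deviations by which an early decision must be safe if its errors are to fit
within the size slack.

\appendix

\section{Residual moments}\label{app:moments}

In \cite[Theorem~E.1]{bonacorsi} the law is established for every positive power
of the residual time, for use with cash payoffs. The argument above covers this
form too. For $\rho>0$, put $\mu_\rho(y):=\mathbb E[(y+G)_+^{2\rho}]$, and let
$c^{[\rho]}_{\alpha,\beta}(A)$ be the supremum of $\Eone[u^\rho\delta]$ over all
feasible rules.

\begin{theorem}[Residual-moment law]\label{thm:moments}
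Under the assumptions of Theorem~\ref{thm:main}, for each fixed $\rho>0$,
\[
c^{[\rho]}_{\alpha,\beta}(A_*)=0,\qquad
c^{[\rho]}_{\alpha,\beta}(A_*+\varepsilon)
\sim\frac{A_*^\rho\,\mu_\rho(z)}{(2L)^\rho}\quad(\varepsilon\downarrow0),
\]
and the binary rule \eqref{eq:rule} attains these asymptotics.
\end{theorem}

\begin{proof}
At $A_*$, Theorem~\ref{thm:main} gives $u\delta=0$ almost surely for every
feasible rule. Let $A>A_*$. The proof of Lemma~\ref{lem:scaling}, with exponent
$2\rho$, gives
\[
\Eone[u^\rho\mu_\rho(R)]=\Eone[(X_A)_+^{2\rho}\one_{\{u>0\}}]
\le A^\rho\mu_\rho(z).
\]
For the crossing rule, \eqref{eq:boundary} makes this an equality. As
$\mu_\rho$ is positive and increasing, that rule has
$\Eone[u^\rho\delta]\ge A^\rho\mu_\rho(z)/\mu_\rho(k+\sqrt A)$.

For an arbitrary feasible rule, let $D:=\{R<k-2\}$. The same display bounds
$\Eone[u^\rho\delta\one_{D^c}]$ by $A^\rho\mu_\rho(z)/\mu_\rho(k-2)$. On $D$ we
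have $\mu(-R)\ge\mu(2-k)$, so \eqref{eq:scaling}, \eqref{eq:deficit} and
\eqref{eq:tail} give $\Eone[u\delta\one_D]\le2\alpha\lambda e^{1/2-k}$. With
$r:=\min(\rho,1)$ we have $u^\rho\delta\le A^{\rho-r}(u\delta)^r$. Jensen's
inequality, used as in \cite[Appendix~E.2]{bonacorsi}, then gives
\[
\frac{A^\rho\mu_\rho(z)}{\mu_\rho(k+\sqrt A)}
\le c^{[\rho]}_{\alpha,\beta}(A)\le
\frac{A^\rho\mu_\rho(z)}{\mu_\rho(k-2)}
+A^{\rho-r}\bigl(2\alpha\lambda e^{1/2-k}\bigr)^r .
\]
It remains to recall that $k^2\sim2L$ and to note that
$\mu_\rho(y)/y^{2\rho}=\mathbb E[(1+G/y)_+^{2\rho}]\to1$ as $y\to\infty$, by
dominated convergence.
\end{proof}

\end{document}
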